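# The Computational Limit of Learning Linear Classifiers From Multi-Dimensional Partial Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-dimensional partial label learning (MDPL), each of the $d$ labels of an instance is hidden in a candidate set. Wang et al. proved that realizable MDPL is PAC-learnable when the partial hamming loss of every hypothesis is at least $\gamma$ times its hamming loss. We study what can be achieved in polynomial time under this condition, assuming $\mathrm{NP}\ne\mathrm{RP}$.

For linear class powerset models, we show that guessing uniformly inside the candidate sets is an asymptotically optimal disambiguation rule. Fix any $\gamma\in(0,1)$, any number $k\ge2$ of labels per dimension, and any $\epsilon>0$. For every sufficiently large constant $d$, no polynomial-time learner improves the worst-case loss of guessing by $\epsilon$, whatever the form of its predictor. For linear binary relevance models, polynomial-time learning under the condition is possible exactly when all dimensions are binary. The proofs use neither the PCP theorem nor cryptographic assumptions.

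## 1 Introduction

Multi-dimensional classification gives an instance one label in each of several dimensions, such as the place, weather and dog breed in a photograph. An annotator who is unsure may return a few candidates per dimension. Wang et al. [2020] formalized this as MDPL and proposed that correlations among the dimensions help to identify the correct candidates.

Their main theorem rests on one condition: the observable partial loss of each hypothesis is at least a fraction $\gamma$ of its true loss. In the realizable case, empirical risk minimization (ERM) then drives the true loss to zero. They implemented two linear models through surrogate losses. Binary relevance (BR) treats the dimensions separately. Class powerset (CP) scores every label combination and can therefore express label correlations.

This leaves open whether any efficient algorithm has the guarantee of ERM. Hardness of ERM would not settle the question, because an *improper* learner may return a predictor outside the hypothesis class. One might also expect the problem to become easy when $\gamma$ is close to one.

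Our main result concerns *disambiguation*, where the predictor also sees the candidate sets of the test instance. With $k$ labels per dimension, uniform guessing has hamming loss at most an explicit number $G_k(\gamma)$. For example, $G_2(\gamma)=(1-\gamma)/2$ and $G_{101}(0.9)=10/11$. We prove that for linear CP with sufficiently many dimensions, achieving $G_k(\gamma)-\epsilon$ is NP-hard under randomized reductions. Thus ERM approaches zero loss, while in the worst case an efficient learner gains essentially nothing from the features or the correlations.

| Linear model | Polynomial time | NP-hard, even improperly |
|---|---|---|
| CP, $k\ge2$, large constant $d$ | disambiguation loss $G_k(\gamma)$ | loss $G_k(\gamma)-\epsilon$ |
| $d=1$, $k\ge3$ | loss $(k-1)(1-\gamma)+\epsilon$ | loss $(1-\gamma)/13$ |
| BR, binary dimensions | any loss $\epsilon>0$ | none |

*Table 1: Results for realizable MDPL under the condition of Wang et al., for each fixed $\gamma\in(0,1)$.*

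The difficulty is that a hard instance must satisfy the condition for every real weight vector, including those that make very few errors. We encode a formula so that every linear score is a multiple of a hidden solution plus a noise term. We then store the distractors in low-order digits of the features, where the noise masks them from linear classifiers.

## 2 Related Work

### 2.1 Partial Label Learning

Cour et al. [2011] and Liu and Dietterich [2014] study the *small ambiguity degree* condition: at every instance, each wrong label is excluded with probability at least $\gamma$. It implies the condition of Wang et al., which involves only the hypotheses in the class. Fotakis et al. [2021] give efficient algorithms for information-preserving annotation that is independent of the instance.

Beygelzimer et al. [2019] prove that finding a consistent linear classifier from weak labels is NP-hard for three classes. This does not exclude improper learning. Diakonikolas et al. [2025] prove a statistical query lower bound for partial labels whose exponent grows with the number of classes. Our bounds hold for a fixed label space and all randomized polynomial-time learners.

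### 2.2 Hardness of Learning

NP-hardness results for noisy halfspaces [Guruswami and Raghavendra, 2009] and intersections of two halfspaces [Khot and Saket, 2011] restrict the form of the output. Tiegel [2024] removes this restriction using lattice assumptions and a growing number of halfspaces. Applebaum et al. [2008] identify obstacles to basing improper PAC hardness on NP. Their setting has labeled examples, whereas our reduction generates examples without knowing their labels.

We borrow several ideas. Testing a halfspace on nearly identical points, and building linear constraints into the features, come from the work on halfspaces above. Deriving a gap from the rank of a linearized solution follows Bhattiprolu et al. [2025], and Lemma 3 contains a Boolean form of the flat extension argument [Curto and Fialkow, 1996]. Our univariate substitution is in the style of Klivans and Spielman [2001]. Recovering a witness by list decoding follows Kumar and Sivakumar [1999].

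## 3 Learning Framework

Let $\mathcal Y=\mathcal C_1\times\dots\times\mathcal C_d$, with $|\mathcal C_j|=k_j\ge2$ and $K=|\mathcal Y|$. An example is a triple $(x,Y,S)$ with $x\in\mathbb Q^m$, where $S=s_1\times\dots\times s_d$ is a *box* containing $Y$. Only $(x,S)$ is observed. Define

$$\ell^H(y,Y)=\frac1d\sum_j\mathbb I(y_j\ne Y_j),\qquad \ell^P(y,S)=\frac1d\sum_j\mathbb I(y_j\notin s_j).$$

The expected losses of a hypothesis $h$ are $\mathcal L^H(h)$ and $\mathcal L^P(h)$.

A *linear classifier* has one real affine score per label and returns the label of highest score, breaking ties by a fixed order. The CP class consists of linear classifiers over $\mathcal Y$. The BR class has one linear classifier per dimension.

A distribution is **$\gamma$-admissible** for a class $\mathcal H$ if $Y=h^*(x)$ for some $h^*\in\mathcal H$ and

$$\mathcal L^P(h)\ge\gamma\,\mathcal L^H(h)\qquad\text{for all }h\in\mathcal H.\tag{1}$$

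These are the assumptions of Theorem 1 of Wang et al. [2020].

The label space and the rational numbers $\gamma\in(0,1)$ and $\epsilon>0$ are constants. A learner is *efficient* if it runs in time polynomial in $m$ and the bit length of the examples, and its output can be evaluated in such time. It *achieves loss $a$* if, on every $\gamma$-admissible distribution, it returns with probability at least $2/3$ a predictor of expected hamming loss at most $a$. Predictors may be randomized. In all our lower bounds they may also read $S$ at test time.

Let $\psi$ be the piecewise linear function with $\psi(s)=1-1/s$ at the positive integers, and put

$$G_k(\gamma)=\psi\big(1+(k-1)(1-\gamma)\big).$$

**Lemma 1.** *Let all $k_j=k$. On a $\gamma$-admissible distribution for BR or CP, the expected average size of a candidate set is at most $1+(k-1)(1-\gamma)$. A uniform guess from $S$ has loss at most $G_k(\gamma)$.*

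*Proof.* Call the expected average size $\bar s$. Both classes contain the constant hypotheses. Averaging (1) over them gives $1-\bar s/k\ge\gamma(1-1/k)$, which is the first claim. The guess has loss $\mathbb E\frac1d\sum_j\psi(|s_j|)$, and $\psi$ is concave and increasing. □

## 4 Computational Learnability of MDPL

### 4.1 Encoding a Formula

We use four published facts.

* **(F1)** If a randomized polynomial-time algorithm solves, with constant probability, every 3-CNF formula having exactly one solution, then $\mathrm{NP}=\mathrm{RP}$ [Valiant and Vazirani, 1986].
* **(F2)** A linear form in independent uniform bits with at least $R$ nonzero coefficients takes any given value with probability at most $R^{-1/2}$ [Erdős, 1945].
* **(F3)** For each $\eta>0$ there is a constant $w$ such that replacing independent uniform bits by $w$-wise independent uniform bits changes the probability of any halfspace by at most $\eta$ [Diakonikolas et al., 2010]. For constant $w$, such bits have an explicit sample space of polynomial size [Alon et al., 1986].
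* **(F4)** Given $N$ distinct points of $\mathbb F^2$ over a finite field $\mathbb F$, one can list all polynomials of degree at most $e$ through more than $\sqrt{eN}$ of them, in time polynomial in $N$ and $|\mathbb F|$ [Guruswami and Sudan, 1999].

Fix an integer $r\ge2$ and a rational $\zeta\in(0,1/4)$. Let $\varphi$ be a 3-CNF formula on $n$ variables with unique solution $\xi^*$. The views, tables and features below are computable from $\varphi$ in polynomial time. Put

$$R=\lceil9/\zeta^2\rceil,\qquad D=2^{4R+1}.$$

**Views.** Let $B=D^2n^{D^2}+1$ and $e_j=\sum_{i=0}^{D^2}j^iB^i$ for $j\in[n]$. A sum of at most $D^2$ of these numbers, with repetition, determines the multiset of indices, because its base-$B$ digits are their power sums. Choose a prime $M>\max(D^2,16r)\,e_n/\zeta^4$ of polynomial size. Each $v\in\mathbb F_M$ is a *view*, with the integer linear form

$$t_v(\xi)=\sum_j(v^{e_j}\bmod M)\,\xi_j\ \in\ T:=\{0,\dots,nM\}.$$

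Write $t_v^*=t_v(\xi^*)$. For $q\in\mathbb R^T$, write $\|q\|$ for its $\ell_1$ norm and $\langle q,f\rangle=\sum_tq(t)f(t)$.

**Lemma 2.** *There is an explicit polynomial-size multiset of tables $f:T\to[r]$ with the following properties. The entries of a random table are uniform and pairwise independent. If $q$ has more than $R$ nonzero entries, then $\langle q,f\rangle$ takes any given value with probability at most $\zeta$.*

*Proof.* Let $f_0(t)$ be a uniformly random affine function over $\mathbb Z_r$ of the binary digits of $t$. Its values are uniform and pairwise independent. Independently, take bits $g(t)$ from (F3) with $\eta=\zeta/3$, and set

$$f(t)=1+\big((f_0(t)+g(t))\bmod r\big).$$

Given $f_0$, each $f(t)$ is affine in $g(t)$ with nonzero slope. An equality event is the difference of two nested halfspaces. By (F2) and (F3), its probability is at most $R^{-1/2}+2\zeta/3\le\zeta$. □

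**Linearization.** Consider linear functionals $\Lambda$ on functions $\{0,1\}^n\to\mathbb R$ of degree at most $D$. Call $\Lambda$ *valid* if $\Lambda(Cg)=0$ whenever $C$ is the indicator of violating a clause and $\deg g\le D-3$. Let $\mathcal V$ be the space of families $p=(p_v)_v$, with $p_v\in\mathbb R^T$, for which some valid $\Lambda$ satisfies

$$\sum_tp_v(t)\,t^i=\Lambda(t_v^i)\qquad\text{for all }v\text{ and }0\le i\le D.\tag{2}$$

Gaussian elimination gives a rational basis of $\mathcal V$. The family $p^*$ of unit masses at the points $t_v^*$ lies in $\mathcal V$. Let $\mathcal V_0$ be the subspace with total mass $\Lambda(1)=0$. Then $\mathcal V=\mathbb Rp^*\oplus\mathcal V_0$.

**Lemma 3.** *Let $q\in\mathcal V_0$. If $q_v$ has at most $R$ nonzero entries for more than a $\zeta$ fraction of the views, then $q_v=0$ on all those views.*

*Proof.* Let $\Lambda$ correspond to $q$. For $U\subseteq[n]$ with $|U|\le4R$, define $\Lambda_U(\alpha)=\Lambda(\mathbb I(\xi_U=\alpha))$. Let $\nu(U)$ be the size of the support of $\Lambda_U$. Every support point has an extension in the support on a larger set, so $\nu$ is monotone.

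We first show that $\nu(U)\le R$. Suppose $\nu=\nu(U)>R$, and consider

$$H(a)=\det\big[\Lambda(\langle a,\xi\rangle^{i+j})\big]_{0\le i,j<\nu}.$$

Since $\nu\le D/2$, this is a well-defined polynomial in $a\in\mathbb R^n$ of degree at most $D^2$. It is nonzero. Indeed, take $a$ to have distinct powers of two on $U$ and zeros elsewhere. The matrix then equals $V^\top WV$, with $V$ an invertible Vandermonde matrix and $W$ an invertible diagonal matrix.

By (2), the matrix has rank at most $R$ at the coefficient vector of each sparse view. So $H$ vanishes at these integer vectors. These are rational linear conditions on its coefficients. Hence some nonzero polynomial $H'$ of degree at most $D^2$, with coprime integer coefficients, also vanishes there. By the choice of the $e_j$, the polynomial $H'(v^{e_1},\dots,v^{e_n})$ is nonzero over $\mathbb F_M$. It has more than $\zeta M$ roots and degree at most $D^2e_n<\zeta M$, a contradiction.

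Next we show that $\Lambda_U=0$ whenever $|U|\le R$. Suppose not. Repeatedly add at most three variables to $U$ whenever this increases $\nu$. The process stops within $R-1$ steps, with $|U|\le4R-3$.

Now each $\alpha$ in the support of $\Lambda_U$ has exactly one extension in the support of $\Lambda_{U\cup U'}$, for every $|U'|\le3$. By uniqueness, these extensions agree with the one-variable extensions, so they define a full assignment. Validity forces this assignment to satisfy every clause, and so it equals $\xi^*$. Thus $\Lambda_U$ has exactly one nonzero entry, contradicting $\Lambda(1)=0$.

Therefore $\Lambda$ vanishes in degrees up to $R$. By (2) and invertibility of Vandermonde matrices, every $q_v$ with at most $R$ nonzero entries is zero. □

Given $\tau>0$, call a view $v$ **exceptional for $q$** if $q_v\ne0$ and some closed interval of radius $\tau\|q_v\|$ contains $\langle q_v,f\rangle$ for more than a $\zeta$ fraction of the tables.

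**Lemma 4.** *One can compute $\tau\in(0,1/8]$ of polynomial bit length such that, for every $q\in\mathcal V_0$:*

1. *At most a $\zeta$ fraction of the views are exceptional.*
2. *If $\|q_v\|\le\lambda$ on more than a $\zeta$ fraction of the views, then $\|q_v\|\le\lambda/\tau$ on every exceptional view.*

*Proof.* Take a set $V$ of views and sets $F_v$ of tables, all of density greater than $\zeta$. We claim that

$$\max_{v\in V}\|q_v\|\le\Gamma\max_{v\in V}\max_{f,f'\in F_v}|\langle q_v,f-f'\rangle|\tag{3}$$

for some $\Gamma=2^{\mathrm{poly}(|\varphi|)}$ independent of these sets.

In an integer basis of $\mathcal V_0$, let the matrix $A_1$ list the differences on the right. Let $A_2$ list the entries of $q_v$ for $v\in V$. Their sizes and bit lengths have a uniform polynomial bound. Lemmas 2 and 3 give $\ker A_1\subseteq\ker A_2$. The nonzero eigenvalues of $A_1^\top A_1$ are at most $2^{\mathrm{poly}}$ and their product is a positive integer, so each is at least $2^{-\mathrm{poly}}$. Projecting onto $(\ker A_1)^\perp$ proves (3).

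Set $\tau=1/(4r\Gamma)$. If part 1 failed, applying (3) to the exceptional views would give $1\le2\tau\Gamma$, which is false. For part 2, apply (3) to the views of norm at most $\lambda$, with all tables, together with one exceptional view $v$. This gives $\|q_v\|\le\Gamma\max(r\lambda,2\tau\|q_v\|)$, and hence $\|q_v\|\le\lambda/\tau$. □

**Features.** Let $p^{(1)},\dots,p^{(m)}$ be a rational basis of $\mathcal V$. For $z\in\mathbb Q^r$, define

$$x(v,f,z)=\Big(\sum_tp^{(l)}_v(t)\,z_{f(t)}\Big)_{l\le m},\qquad I=f(t_v^*).$$

The reduction can compute $x$, but it does not know the index $I$. Each affine function $A$ of $x$ corresponds linearly to a triple $(b,c,q)\in\mathbb R\times\mathbb R\times\mathcal V_0$, with

$$A(x)=b+cz_I+\sum_tq_v(t)z_{f(t)}.$$

In particular, $z_I$ is a linear function of $x$, and

$$\big|A(x)-b-cz_I-\langle q_v,f\rangle\big|\le\|q_v\|\max_i|z_i-i|.\tag{4}$$

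From now on, $v$ and $f$ are uniform and independent.

**Lemma 5.** *Given rational numbers $a_{v,f}(i)\in[0,1]$ with*

$$\mathbb E\,a_{v,f}(I)\le\mathbb E\,\tfrac1r\textstyle\sum_ia_{v,f}(i)-\zeta,$$

*one can find $\xi^*$ in polynomial time.*

*Proof.* Put $A_v(t)=\mathbb E_f[\frac1r\sum_ia_{v,f}(i)-a_{v,f}(f(t))]$. By pairwise independence, the vector-valued functions $f\mapsto(1/r-\mathbb I(f(t)=i))_{i\le r}$ are orthogonal for distinct $t$. Their $L^2$ norms are at most one, so Bessel's inequality gives $\sum_tA_v(t)^2\le r$.

The list $\{t:A_v(t)\ge\zeta/2\}$ therefore has at most $4r/\zeta^2$ members. Since $\mathbb E_vA_v(t_v^*)\ge\zeta$, it contains $t_v^*$ for at least $\zeta M/2$ views. So the polynomial $\sum_j\xi_j^*X^{e_j}$ passes through that many of the listed points $(v,t\bmod M)$. As $\zeta M/2>\sqrt{4re_nM/\zeta^2}$, (F4) finds it. We test each resulting assignment against $\varphi$. □

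We apply Lemma 5 in the same way in both reductions. The examples used for decoding are built from $(v,f)$ and come with $r$ known labels, of which the $I$-th is true. We run the learner and evaluate its predictor once on each of these polynomially many examples. We let $a_{v,f}(i)$ be the mean loss against the $i$-th label.

Suppose that every assignment of predictions has loss at least $a$ against a uniformly random index, while the predictor has expected true loss at most $a-2\zeta$. By Markov's inequality, Lemma 5 applies with probability at least $\zeta$. Then (F1) gives $\mathrm{NP}=\mathrm{RP}$.

### 4.2 Independent Case

We first determine which label spaces allow efficient learning.

**Theorem 1.** *Assume $\mathrm{NP}\ne\mathrm{RP}$ and fix $\gamma\in(0,1)$.*

1. *For BR with all $k_j=2$, an efficient learner achieves any loss $\epsilon>0$.*
2. *For BR with some $k_j\ge3$, no efficient learner achieves loss $(1-\gamma)/(13d)$.*
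3. *For $d=1$ with $k$ labels, an efficient learner achieves loss $(k-1)(1-\gamma)+\epsilon$.*
4. *For CP with $K\ge3$ and $\gamma=1/3$, no efficient learner achieves loss $1/(13d)$.*

*The predictors in parts 1 and 3 do not read $S$.*

Take a label set containing distinct labels $1,2,3$, a rational $\beta\in(0,1/6]$, and set

$$r=2,\qquad \zeta=\beta/(28d),\qquad \delta=\tau^2/16.$$

The target predicts $1$, $2$ or $3$ according as $z_I<1$, $1<z_I<2$ or $z_I>2$. This is a linear classifier. The distribution has three parts.

* *Outer examples* have mass $\beta$, $z=(1-\delta,2+\delta)$ and $S=\{1,3\}$.
* *Inner examples* have mass $(1-\beta)/4$, $z=(1+\delta,2-\delta)$ and $S=\{2\}$.
* Three *anchors* have mass $(1-\beta)/4$ each. They have $z_1=z_2$ equal to $0$, $3/2$ and $3$, and singleton candidate sets.

Each anchor is a single point, because $\sum_tp_v(t)$ does not depend on $v$.

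**Lemma 6.** *For every linear classifier $h$,*

$$\Pr[h(x)\in S,\ h(x)\ne Y]\le6\beta\,\Pr[h(x)\notin S].$$

*Proof.* If $h$ errs on an anchor, then $\Pr[h(x)\notin S]\ge1/5$, while the left side is at most $\beta$. So suppose all anchors are correct.

Call $(v,f)$ *clean* if $h$ predicts inside $S$ on both its inner and its outer example. A clean pair has *type* $1$ or $3$ according to the outer prediction, and is *false* if that prediction is wrong. We claim

$$\Pr[\text{false}]\le\beta\Pr[\text{not clean}].\tag{5}$$

This suffices. Undetected outer errors with an error on the matching inner example have mass at most $5\beta\Pr[h(x)\notin S]$. The remaining ones have mass $\beta\Pr[\text{false}]$, and $\beta\Pr[\text{not clean}]\le\Pr[h(x)\notin S]$.

Let $(b,c,q)$ describe the score of $3$ minus the score of $2$. The anchors give $b+3c/2\le0\le b+3c$. Hence $c\ge0$ and $b+c\le-c/2$. On a pair of type $3$, this difference is nonnegative on the outer example and nonpositive on the inner one. By (4),

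$$|b+cI+\langle q_v,f\rangle|\le\delta(c+\|q_v\|).\tag{6}$$

Call $v$ *noisy* if $\|q_v\|>\tau c/8$. The right side of (6) is then at most $\tau\|q_v\|$. So on a noisy, nonexceptional view, type $3$ has probability at most $2\zeta$.

A false pair of type $3$ has $I=1$, and (6) forces $\|q_v\|\ge c/5$. It also has $q_v\ne0$. Otherwise $b=c=0$, the two scores coincide on this view, and one of the two labels is never predicted there. In particular, its view is noisy. The symmetric statements hold for type $1$, using the score of $1$ minus the score of $2$.

Suppose first that no false pair lies on a view that is exceptional for the score difference of its type. Then each view has false probability at most $4\zeta$. Consider a view containing a false pair, say of type $3$. Half of its tables have $I=2$, and these are clean only if they have type $3$ or are false of type $1$. So the view is not clean with probability at least $1/2-4\zeta\ge1/4$. Summing over views gives (5).

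Otherwise, by symmetry, a false pair of type $3$ lies on a view exceptional for $q$. By Lemma 4(2), at most a $\zeta$ fraction of views fail to be noisy. Using Lemma 4(1), type $3$ has overall probability at most $4\zeta$, and false type $1$ has probability at most $3\zeta$. Thus $\Pr[\text{false}]\le7\zeta\le\beta/4$, while $\Pr[\text{not clean}]\ge1/2-7\zeta\ge1/4$. This again gives (5). □

*Proof of Theorem 1.* For parts 1 and 3, use linear programming to fit the singleton candidate sets in each dimension. By the standard generalization bound for consistent linear classifiers [Shalev-Shwartz and Ben-David, 2014], polynomially many samples make the probability of an error on a singleton set arbitrarily small. In part 1 these are the only partial errors, so (1) applies. In part 3, Lemma 1 bounds the probability of a nonsingleton set by $(k-1)(1-\gamma)$.

For part 2, use the construction in a dimension with at least three labels, with $\beta=(1-\gamma)/6$. Make the other dimensions constant and fully labeled. Lemma 6 gives $\mathcal L^H\le(2-\gamma)\mathcal L^P\le\mathcal L^P/\gamma$.

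For part 4, take $\beta=1/6$ and identify $1,2,3$ with members of $\mathcal Y$, where $1$ and $3$ differ in one dimension. Then $\{1,3\}$ is a box. A prediction outside $S$ satisfies $\ell^P\ge1/d$ and $\ell^H\le2\ell^P$. Lemma 6 therefore gives $\mathcal L^H\le3\mathcal L^P$.

In both parts, the stated loss implies loss at most $6/(13d)$ on outer examples. Any prediction has mean loss at least $1/(2d)$ against the two possible labels. The gap exceeds $2\zeta$, so Lemma 5 completes the reduction. □

### 4.3 Dependent Case

We now show that Lemma 1 is asymptotically optimal for CP.

**Theorem 2.** *Assume $\mathrm{NP}\ne\mathrm{RP}$. For every $k\ge2$, $\gamma\in(0,1)$ and $\epsilon>0$, and every sufficiently large constant $d$, no efficient learner for CP over $\{0,\dots,k-1\}^d$ achieves loss $G_k(\gamma)-\epsilon$ on all $\gamma$-admissible distributions.*

The proof uses a finite object that is independent of the formula. Number the members of $\mathcal Y$ as $1,\dots,K$. Cover them by intervals $\mathcal Y_1,\dots,\mathcal Y_r$, each with at least two members, where each interval begins at the last member of the previous one.

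A **$\gamma'$-scheme** is a rational distribution on tuples $(S,y^1,\dots,y^r)$, with $S$ a box and $y^i\in S\cap\mathcal Y_i$, that has three properties.

* **(S1)** $\Pr[y^i=y]>0$ for all $i$ and all $y\in\mathcal Y_i$.
* **(S2)** $\mathbb E[\ell^P(y',S)\mid y^i=y]\ge\gamma'\ell^H(y',y)$ for all $i$, $y\in\mathcal Y_i$ and $y'\in\mathcal Y$.
* **(S3)** In every outcome and for every $i$, $\ell^P(y',S)\ge\gamma'\ell^H(y',y^i)$ when $y'$ is next to $y^i$ in the numbering.

Its *value* is $\mathrm{val}=\mathbb E\min_y\frac1r\sum_i\ell^H(y,y^i)$.

**Lemma 7.** *Suppose a $\gamma'$-scheme exists, with $0<\gamma<\gamma'\le1$. For any $\epsilon>0$, an efficient CP learner achieving loss $\mathrm{val}-\epsilon$ on $\gamma$-admissible distributions implies $\mathrm{NP}=\mathrm{RP}$.*

*Proof.* Let $\pi$ be the least probability in (S1), and put $\mu=\pi/(4r)$. Choose $\zeta\le\epsilon/2$ with

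$$K^2(r+1)\zeta\le(\gamma'-\gamma)\mu/(2d).\tag{7}$$

Apply Section 4.1, and set

$$J=\lceil1/\zeta\rceil,\qquad \delta=\frac{\tau^2}{100rKJ},\qquad \Delta=\frac{2J\delta^2}{\tau^2}=\frac{\delta}{50rK}.$$

**The distribution.** Draw independently $v$, $f$, an outcome of the scheme, a uniform sign $\sigma$, and a uniform $\kappa\in[J]$. Output $(x(v,f,z),S)$, where

$$z_i=i+\delta y^i+\sigma(\delta/2-\kappa\delta^2).$$

For $y<K$, let $\theta_y=i+\delta(y+1/2)$, where $\mathcal Y_i$ is the unique interval containing both $y$ and $y+1$. Consecutive thresholds increase by at least $\delta$. Let $h^*$ have scores whose difference between $y+1$ and $y$ is $z_I-\theta_y$. Then $h^*(x)=y^I\in S$.

Any assignment of predictions has loss at least $\mathrm{val}$ against a uniformly random index. By Lemma 5, it remains only to verify (1). Fix a linear classifier $h$.

**An additive bound.** The tuple $\omega=(v,f,\sigma,\kappa,y^I)$ determines $z_I$. For a pair of labels with score difference $(b,c,q)$, call $\omega$ *critical* if $q_v\ne0$ and

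$$|b+cz_I+\langle q_v,f\rangle|\le2K\delta\|q_v\|.\tag{8}$$

We have $|z_i-i|\le2K\delta$. If $\omega$ is critical for no pair, then by (4) it determines all score comparisons, and hence the prediction. Given $\omega$, the box has its law in the scheme conditioned on the value of $y^I$. So (S2) gives, for the losses conditioned on a view,

$$\mathcal L^P_v(h)\ge\gamma'\mathcal L^H_v(h)-\Pr[\omega\text{ is critical for some pair}\mid v].\tag{9}$$

If $v$ is not exceptional for $q$, the pair is critical with probability at most $r\zeta$. This follows by a union bound over the possible values of $I$, since each $z_i$ is independent of $f$ and $2K\delta\le\tau/2$.

**Hypotheses with many errors.** Suppose $\Pr[h(x)\ne Y]\ge\mu/2$, so that $\mathcal L^H(h)\ge\mu/(2d)$. By Lemma 4(1), the total critical probability is at most $K^2(r+1)\zeta$. Now (7) and (9) give (1).

**Hypotheses with few errors.** Suppose $\Pr[h(x)\ne Y]<\mu/2$. Call a view *accurate* if its conditional error probability is at most $\mu$. More than half of the views are accurate. We prove (1) on every view in three steps.

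*Step 1: consecutive scores.* Let $(b,c,q)$ be the score of $y+1$ minus the score of $y$, and let $\mathcal Y_i$ contain both labels. Let $v$ be accurate and not exceptional for $q$. We show that

$$c>0,\qquad \|q_v\|\le\tau\Delta c,\qquad |b+c\theta_y|\le(r+2)\Delta c.\tag{10}$$

A $1/r$ fraction of the tables have $I=i$. Say that such a table *fails* if $h$ errs on all its examples with $(y^i,\sigma)=(y,+)$, or on all those with $(y^i,\sigma)=(y+1,-)$. A failing table has conditional error at least $\pi/2$. So failing tables have density at most $2\mu/\pi=1/(2r)$. The remaining tables with $I=i$ have density at least $1/(2r)>\zeta$.

For each remaining table, the score difference is nonpositive on an example with $z_I=z_-$, and nonnegative on one with $z_I=z_+$. Both $\theta_y-z_-$ and $z_+-\theta_y$ lie in $[\delta^2,J\delta^2]$. By (4),

$$|b+c\theta_y+\langle q_v,f\rangle|\le|c|J\delta^2+\tau\|q_v\|/2.\tag{11}$$

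Since $v$ is not exceptional, this forces $\|q_v\|\le2|c|J\delta^2/\tau=\tau\Delta|c|$.

Subtracting the two score inequalities gives

$$c(z_+-z_-)\ge-4K\delta\|q_v\|\ge-\delta^2|c|.$$

As $z_+-z_-\ge2\delta^2$, we get $c\ge0$. If $c=0$, then $q_v=0$ and $b=0$. The two scores would coincide on this view, although both labels are predicted there. Thus $c>0$. The last bound in (10) follows from (11), using $J\delta^2\le\Delta$.

*Step 2: inaccurate views.* The accurate views that are nonexceptional for all consecutive pairs have density greater than $1/2-K\zeta>\zeta$. For any labels $y<y'$, summing (10) shows that their score difference satisfies $c>0$, and $\|q_v\|\le\tau\Delta c$ on these views. Lemma 4(2) gives

$$\|q_v\|\le\Delta c\qquad\text{on every view exceptional for this pair.}\tag{12}$$

On such a view, the right side of (8) is less than $c\delta^2/2$. Changing $\kappa$ moves $cz_I$ by at least $c\delta^2$. So at most one value of $\kappa$ is critical when the rest of $\omega$ is fixed, and the critical probability is at most $1/J\le\zeta$.

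Consequently, every view has total critical probability at most $K^2r\zeta$. An inaccurate view has $\mathcal L^H_v(h)>\mu/d$, so (7) and (9) give $\mathcal L^P_v(h)\ge\gamma\mathcal L^H_v(h)$.

*Step 3: accurate views.* On an accurate view, every consecutive pair satisfies $\|q_v\|\le\Delta c$, by (10) or (12). By (4) and (10), its score difference differs from $c(z_I-\theta_y)$ by at most $(2r+3)\Delta c<\delta c$.

All thresholds except the two bounding the true label $Y$ are at distance at least $\delta$ from $z_I$. So the scores strictly increase up to $Y-1$ and strictly decrease from $Y+1$. The prediction is therefore $Y$ or a neighbor of $Y$ in the numbering. By (S3), $\mathcal L^P_v(h)\ge\gamma'\mathcal L^H_v(h)$.

Averaging over views proves (1). □

**Lemma 8.** *For every $k\ge2$, $\gamma\in(0,1)$ and $\epsilon>0$, there is $\gamma'\in(\gamma,1)$ such that, for all large $d$, the space $\{0,\dots,k-1\}^d$ has a $\gamma'$-scheme of value at least $G_k(\gamma)-\epsilon$.*

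*Proof.* Choose rationals $\gamma<\gamma'<\gamma''<1$ with $G_k(\gamma'')\ge G_k(\gamma)-\epsilon/3$. Write

$$1+(k-1)(1-\gamma'')=s+\alpha,\qquad s\in\mathbb Z,\quad 0\le\alpha<1.$$

Choose a prime $r\ge k$ with $k/\sqrt r\le\epsilon/3$. Split the dimensions into $d_1$ *free* ones and $d_0$ *revealed* ones, so that $\alpha d_1$ is an integer and $d_0/(d_0+r+1)\ge\gamma'$. We can keep $d_0$ bounded as $d\to\infty$. All $o(1)$ terms refer to this limit.

**Numbering.** Divide the free parts into $r$ classes by their coordinate sum modulo $r$. Fix a Gray code on the first $d_1-r$ coordinates, so that consecutive prefixes differ in one coordinate. Each prefix has a completion in every class. List the classes in turn, ordering each by its prefixes and reversing the direction of the Gray code between classes. Consecutive free parts then differ in at most $r+1$ coordinates.

For each free part, list all revealed parts lexicographically. This numbers $\mathcal Y$. Let $\mathcal Y_i$ consist of the labels in class $i$ and, for $i>1$, the last label of class $i-1$.

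**Distribution.** Draw $S$ uniformly among boxes with singletons in the revealed dimensions, size $s+1$ in exactly $\alpha d_1$ free dimensions, and size $s$ in the others. All these boxes have the same cardinality. Given $S$, draw each $y^i$ independently and uniformly from $S\cap\mathcal Y_i$.

Each box has $\Omega(d)$ nonsingleton dimensions. On each of them, a nontrivial character of $\mathbb Z_r$ has mean of modulus bounded away from one, because $r\ge k$ is prime. Hence the class of a uniform member of $S$ is asymptotically uniform, even after conditioning on one coordinate. The shared endpoints add at most one label to each class, while $|S|\to\infty$. It follows that, uniformly in $S$, $i$, $j$ and $a\in s_j$,

$$|S\cap\mathcal Y_i|=(1+o(1))\frac{|S|}{r},\qquad \Pr[y^i_j=a\mid S]=\frac1{|s_j|}+o(1).\tag{13}$$

In particular, the distribution is well defined.

**Verification.** Every label lies in some box, which gives (S1).

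By (13), the law of $S$ given $y^i=y$ is within a factor $1+o(1)$ of the uniform law on boxes containing $y$. Under that uniform law, a wrong label in a free dimension is included with probability $(s+\alpha-1)/(k-1)=1-\gamma''$. A wrong label in a revealed dimension is never included. This gives (S2) for large $d$.

Two consecutive labels either differ only in revealed dimensions, or differ in all $d_0$ revealed dimensions and at most $r+1$ free ones. Every difference in a revealed dimension is counted by the partial loss. The choice of $d_0$ gives (S3).

Finally, given $S$, the frequency of a symbol among $y^1_j,\dots,y^r_j$ is an average of $r$ independent indicators. By (13), the expected largest frequency is at most $1/|s_j|+k/\sqrt r+o(1)$. The minimum defining the value is attained by coordinatewise plurality. Therefore

$$\mathrm{val}\ge\frac{d_1}{d}\Big(G_k(\gamma'')-\frac{k}{\sqrt r}-o(1)\Big)\ge G_k(\gamma)-\epsilon$$

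for large $d$. □

Applying Lemmas 8 and 7, each with $\epsilon/2$, proves Theorem 2.

### 4.4 Further Discussion

**The role of the condition.** The hard distributions have polynomial support, and the reduction can give the learner the exact law of $(x,S)$. Additional samples therefore cannot help. The targets have no ties on this support, although their margins may be exponentially small.

**Relation to small ambiguity.** Under the small ambiguity degree condition, an explicitly given distribution is easy to disambiguate: intersect the candidate sets occurring at each instance. Our theorems show that condition (1) does not have this property. They do not settle the complexity of learning under small ambiguity on large supports.

**Scope of optimality.** The matching upper bound for Theorem 2 uses the candidate sets at test time. Without them, the lower bound still holds, but we do not claim that it is tight. For $d=1$ and fixed $k\ge3$, Theorem 1 gives the optimal order $\Theta(1-\gamma)$ in both settings.

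## 5 Conclusion

The condition of Wang et al. makes realizable MDPL statistically learnable, but it does not make linear models efficiently learnable unless $\mathrm{NP}=\mathrm{RP}$. For binary relevance, a single dimension with three labels already causes hardness. For class powerset, the best worst-case disambiguation loss achievable in polynomial time tends to $G_k(\gamma)$ as the number of dimensions grows, and uniform guessing attains this value.

## References

[Alon et al., 1986] N. Alon, L. Babai, and A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms*, 1986.

[Applebaum et al., 2008] B. Applebaum, B. Barak, and D. Xiao. On basing lower-bounds for learning on worst-case assumptions. In *FOCS*, 2008.

[Beygelzimer et al., 2019] A. Beygelzimer, D. Pál, B. Szörényi, D. Thiruvenkatachari, C.-Y. Wei, and C. Zhang. Bandit multiclass linear classification: Efficient algorithms for the separable case. In *ICML*, 2019.

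[Bhattiprolu et al., 2025] V. Bhattiprolu, V. Guruswami, E. Lee, and X. Ren. Inapproximability of finding sparse vectors in codes, subspaces, and lattices. In *FOCS*, 2025.

[Cour et al., 2011] T. Cour, B. Sapp, and B. Taskar. Learning from partial labels. *JMLR*, 2011.

[Curto and Fialkow, 1996] R. Curto and L. Fialkow. Solution of the truncated complex moment problem for flat data. *Memoirs AMS*, 1996.

[Diakonikolas et al., 2010] I. Diakonikolas, P. Gopalan, R. Jaiswal, R. Servedio, and E. Viola. Bounded independence fools halfspaces. *SIAM J. Comput.*, 2010.

[Diakonikolas et al., 2025] I. Diakonikolas, G. Iakovidis, D. Kane, and N. Zarifis. Robust learning of multi-index models via iterative subspace approximation. arXiv:2502.09525, 2025.

[Erdős, 1945] P. Erdős. On a lemma of Littlewood and Offord. *Bull. AMS*, 1945.

[Fotakis et al., 2021] D. Fotakis, A. Kalavasis, V. Kontonis, and C. Tzamos. Efficient algorithms for learning from coarse labels. In *COLT*, 2021.

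[Guruswami and Raghavendra, 2009] V. Guruswami and P. Raghavendra. Hardness of learning halfspaces with noise. *SIAM J. Comput.*, 2009.

[Guruswami and Sudan, 1999] V. Guruswami and M. Sudan. Improved decoding of Reed–Solomon and algebraic-geometry codes. *IEEE Trans. Inf. Theory*, 1999.

[Khot and Saket, 2011] S. Khot and R. Saket. On the hardness of learning intersections of two halfspaces. *J. Comput. Syst. Sci.*, 2011.

[Klivans and Spielman, 2001] A. Klivans and D. Spielman. Randomness efficient identity testing of multivariate polynomials. In *STOC*, 2001.

[Kumar and Sivakumar, 1999] R. Kumar and D. Sivakumar. Proofs, codes, and polynomial-time reducibilities. In *CCC*, 1999.

[Liu and Dietterich, 2014] L.-P. Liu and T. Dietterich. Learnability of the superset label learning problem. In *ICML*, 2014.

[Shalev-Shwartz and Ben-David, 2014] S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

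[Tiegel, 2024] S. Tiegel. Improved hardness results for learning intersections of halfspaces. In *COLT*, 2024.

[Valiant and Vazirani, 1986] L. Valiant and V. Vazirani. NP is as easy as detecting unique solutions. *Theor. Comput. Sci.*, 1986.

[Wang et al., 2020] H. Wang, W. Liu, Y. Zhao, T. Hu, K. Chen, and G. Chen. Learning from multi-dimensional partial labels. In *IJCAI*, 2020.
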